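# The Price of Hard Decisions for Concatenated Codes in DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely concatenated codes with hard-decision multistage decoding can approach the capacity of the DNA storage channel. Binary strands are drawn at random and read with independent substitution errors, at a strand density that allows the reads to be clustered. A scheme has inner blocks of $K$ strands and is decoded in $T$ passes, each of which recovers one level of the outer codeword completely. The inner and outer codes are arbitrary. We show that no finite $K$ and $T$ achieve capacity, and we find the exact leading term of the optimal gap when either parameter grows. For fixed $T$, the gap is $(1+o(1))\sqrt{V_T\ln^{(T)}K/K}$. Here $\ln^{(T)}$ is the $T$-fold iterated logarithm, and $V_T$ is the variance of the information that a strand delivers beyond its first $T$ reads. For fixed $K$, the gap is asymptotic to the information in the $(T+1)$-st read times the probability of exactly $T+1$ reads, whatever the value of $K$. Both limits are attained with polynomial-time encoding and decoding.

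## I. Introduction

A DNA archive consists of many short strands kept in one pool. The sequencer samples from this pool, so the order of the strands is lost. Some strands are never seen, and others are seen several times with different errors. Experimental systems such as [2], [3] use an outer code across the strands. An inner decoder turns the reads into symbols and erasures, and the outer decoder works with these hard decisions alone. On an ordinary memoryless channel, this separation costs no rate [4].

The capacity of DNA storage has been studied in [5]–[7], and the case of one binary symmetric read per strand was recently settled for all parameters [8]. Lenz, Welter and Puchinger [1] observed that concatenation does cost rate on this channel, because the number of reads of a strand stays random however long the strand is. They proposed to average over inner blocks of $K$ strands and computed the rates of one such scheme. These rates converge slowly in $K$, to a limit below capacity. Wang and Guruswami [9] reach capacity for clustered reads by passing soft information to codes across the strands. This leaves open how much of the loss in [1] is forced by hard decisions, and whether better codes or repeated exchanges between the two decoders can remove it.

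We answer these questions for the binary substitution model of [1], in the clustering range (1) below. We allow arbitrary inner codes on $K$ strands, an arbitrary outer code, and $T$ passes of multistage decoding. A hard decision may be any output that carries a negligible amount of channel noise. The optimal gap to capacity is positive for all $K$ and $T$. For $T=1,2,3,\dots$ and $K\to\infty$, it is asymptotic to

$$\sqrt{\frac{V_1\ln K}{K}},\qquad \sqrt{\frac{V_2\ln\ln K}{K}},\qquad \sqrt{\frac{V_3\ln\ln\ln K}{K}},\qquad\dots$$

Thus each further pass takes one more logarithm and removes one more read from the variance. We also find the exact asymptotics for fixed $K$ and $T\to\infty$. The main part of the work is a converse that holds for all codes in this class.

Several ingredients have predecessors. Multistage decoding of generalized concatenated codes is due to Blokh and Zyablov [10], and our notion of a hard decision follows the common information of Gács and Körner [11]. The one-pass problem is related to the expected capacity of block-fading channels [12], [13]. Our scheme for $K=1$, in which well-received strands help the others, resembles inter-frame coding [14]. Iterated logarithms also occur in achievability bounds for feedback codes with few decoding times [15]. In our setting the encoder receives no feedback.

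## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Information is measured in bits, and $h$ is the binary entropy function. We put $\ell_0=K$ and $\ell_j=\ln\ell_{j-1}=\ln^{(j)}K$. For $\mathbf d\in\mathbb N_0^K$, the vector $\mathbf d^{i\to k}$ is obtained by setting the $i$-th entry to $k$. The indicator vector of $A\subseteq[K]$ is $\mathbf 1_A$, the $i$-th unit vector is $\mathbf 1_i$, and $\nabla_iF(\mathbf d)=F(\mathbf d+\mathbf 1_i)-F(\mathbf d)$.

### A. Channel Model

The input consists of $M$ strands in $\mathbb Z_2^L$. The channel makes $N=\lfloor cM\rfloor$ independent uniform draws and flips each bit of each drawn copy independently with probability $p$. The output $\mathcal Y$ is the multiset of these reads. We let $M\to\infty$ with $(\log M)/L\to\beta$, and we assume throughout that

$$c>0,\qquad 0<p<\tfrac12,\qquad 0<\beta<1-h\big(2p(1-p)\big).\tag{1}$$

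Two reads of one strand differ in about $2p(1-p)L$ positions, so (1) allows the reads of random strands to be clustered by Hamming distance. For $p<1/4$, it contains the range considered in [1].

The strands form $B=M/K$ blocks of size $K$, and we put $n=BL$. The *draw vector* of a block lists how often its strands are drawn. Let $p_c(k)=e^{-c}c^k/k!$ and $p_c(\mathbf d)=\prod_ip_c(d_i)$. The draw counts of any $2K$ strands converge jointly to independent Poisson variables. By Chebyshev's inequality, the set $\mathcal B_{\mathbf d}$ of blocks with draw vector $\mathbf d$ therefore satisfies

$$|\mathcal B_{\mathbf d}|/B\to p_c(\mathbf d)\quad\text{in probability},\tag{2}$$

cf. [1]. Inside expectations, $D$ and the entries of $\mathbf d$ are independent with law $p_c$ unless stated otherwise.

### B. Channel Capacity and Related Quantities

Let $C_k=I(X;Y_1,\dots,Y_k)$, where $X$ is a uniform bit and the $Y_i$ are independent noisy copies of it. The increments $C_{k+1}-C_k$ are positive and nonincreasing. Put $f(0)=0$ and $f(k)=C_k-\beta$ for $k\ge1$. By (1), $f(1)>0$. Define

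$$C=\mathbb E f(D),\qquad \varphi(k)=(C_k-C_T)^+,\qquad V_T=\operatorname{Var}\varphi(D)>0 .$$

The number $C$ is the channel capacity. This is proved in [6], [7] for smaller $\beta$. In the whole range (1), the upper bound follows by applying Lemma 4 to the strands with each given number of draws, and achievability follows from Theorem 2.

### C. Concatenated Coding Scheme

Block $b$ carries a symbol $W_b=(W_{b,1},\dots,W_{b,T})$, which consists of $T$ binary strings of any fixed lengths. We call $W^t=(W_{b,t})_{b\in[B]}$ the *$t$-th level* and write $W=(W^1,\dots,W^T)$.

The *outer encoder* is any injective map from a uniform message of $\lceil RML\rceil$ bits to $B$ symbols. A uniform scrambling sequence $S$ is added modulo two, and the result is $W$. The *inner encoder* of block $b$ is any map from $W_b$ to $K$ strands. It may depend on $b$, so it can contain any kind of index.

### D. Decoding Procedure

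Decoding takes $T$ passes. In pass $t$, the *inner decoder* sees the whole output $\mathcal Y$ and the levels recovered so far, but not $S$, and it outputs $Z_t$. The *outer decoder* sees $S$ and $Z_1,\dots,Z_t$, and it returns an estimate of $W^t$. In the analysis, $Z_t$ is always computed from the correct levels $W^{<t}$. This does not change the event that all passes succeed.

The decisions $Z=(Z_1,\dots,Z_T)$ are *hard* if

$$H(Z\mid W)=o(ML).\tag{3}$$

A *$(K,T)$-scheme* is a sequence of such encoders and decoders that satisfies (3) and recovers $W$ with probability tending to one. We denote the supremum of the rates of $(K,T)$-schemes by $R(K,T)$. Thus $M\to\infty$ is taken first, with $K$ and $T$ fixed.

**Remark 1.** Condition (3) admits decoded symbols, erasures, linear equations on a symbol, a vanishing fraction of wrong decisions, and $o(L)$ bits of reliability information per block. After scrambling, the scheme of [1] has this form with $T=1$. The scrambler expresses that the inner decoder does not use the outer code. Without it, the inner decoder could do all the decoding alone. Without (3), it could simply forward $\mathcal Y$.

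**Remark 2.** Our converse does not need $Z_t$ to be a function of $(\mathcal Y,W^{<t})$. It needs only

$$H(Z_1,\dots,Z_t\mid\mathcal Y,W^{<t})=o(ML).\tag{4}$$

It therefore also covers inner decoders that err often, when each block holds $o(L)$ outer code symbols and the outer codes use bounded-distance decoding of errors and erasures. Indeed, replacing every wrong symbol by an erasure preserves success and gives (3) and (4). Decoders that feed back a part of a level chosen according to the channel outcome are outside our class.

## III. Optimal Rates of Hard-Decision Decoded Concatenated Codes

We state and discuss the results in Section III-A. Section III-B contains three lemmas for the converse and three for the construction, and Section III-C completes the proofs.

### A. Main Statement and Discussion

**Theorem 1.** *Assume (1) and fix $T\ge1$. As $K\to\infty$,*

$$C-R(K,T)=(1+o(1))\sqrt{\frac{V_T\ln^{(T)}K}{K}} .$$

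**Theorem 2.** *Assume (1). For all $K,T\ge1$,*

$$(C_{T+1}-C_T)\,\mu\,\big(1-p_c(T+1)\big)^{K-1}\ \le\ C-R(K,T)\ \le\ \mathbb E\,(C_D-C_T)^+,$$

*where $\mu=\min\{p_c(T+1),\,p_c(1)/K,\dots,p_c(T)/K\}$. In particular, $R(K,T)<C$. For fixed $K$ and $T\to\infty$,*

$$C-R(K,T)=\big(1+O(1/T)\big)\,(C_{T+1}-C_T)\,p_c(T+1).$$

The codes in both theorems are obtained by random selection. For fixed $K$, $T$ and rate, they have descriptions of size polynomial in $M$ and are encoded and decoded in polynomial time. The degree of the polynomial depends on these parameters.

**Corollary 3.** *Assume (1) and let $\epsilon\to0$. For fixed $T$, the least $K$ with $C-R(K,T)\le\epsilon$ is $(1+o(1))V_T\,\epsilon^{-2}\ln^{(T)}(\epsilon^{-2})$. For fixed $K$, the least such $T$ is $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.*

*Proof.* The gap is always positive, so the least parameter tends to infinity, and it suffices to invert the asymptotic formulas. With probability at least $p^T$, the numbers of zeros and ones among $T$ noisy copies of a bit differ by at most one. The next copy then carries information bounded away from zero. Hence $C_{T+1}-C_T=e^{-O(T)}$, while $p_c(T+1)=e^{-T\ln T+O(T)}$. ∎

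**Remark 3.** The construction explains the form of Theorem 1. Each strand has a private part that $T$ reads suffice to decode. The part common to a block is carried by the reads beyond the $T$-th, which gives the variance $V_T$. With one pass, a failed block loses order $KL$ bits, so failures must have probability about $K^{-1/2}$. With two passes, the first level is needed only to supply about $L\sqrt{K\ln K}$ bits per block. The first pass may then fail with probability about $(\ln K)^{-1/2}$, and so on.

### B. Lemmas

We use the following consequence of [8, Prop. 1]. Let $X$ be any random list of $B$ strands with $(\log B)/L\to\beta<C_1$, and let $Y$ be the multiset containing one read of each. Then, uniformly over the law of $X$,

$$I(X;Y)\le n\,(C_1-\beta+o(1)).\tag{5}$$

**Lemma 4.** *Fix $k\ge1$. If $Y_1,\dots,Y_k$ are such multisets with independent noise, then $I(X;Y_1,\dots,Y_k)\le n(f(k)+o(1))$.*

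*Proof.* Permute $X$ once, uniformly at random, and let $\tilde Y_1,\dots,\tilde Y_k$ be ordered noisy copies of the permuted list. They determine the multisets, and $I(X;\tilde Y_1)=I(X;Y_1)$ is bounded by (5). Moreover,

$$I(X;\tilde Y_2,\dots,\tilde Y_k\mid\tilde Y_1)\le H(\tilde Y_2+\tilde Y_1,\dots,\tilde Y_k+\tilde Y_1)-(k-1)nh(p).$$

The right side depends only on the noise. Evaluating it for uniform input gives $n(C_k-C_1)$. ∎

Decisions may depend slightly on the noise. The next lemma shows that a received read can nevertheless be exchanged for a fresh one.

**Lemma 5.** *Let $w$ determine a list of at most $B$ strands, and let $G$ be any discrete random variable. Let $Y$ and $Y'$ be the multisets obtained by adding i.i.d. Bernoulli$(p)$ arrays $E$ and $E'$ to the list, where $E'$ is independent of $(w,G)$. Then*

$$|I(w;Y\mid G)-I(w;Y'\mid G)|\le 2n\,\psi\big(I(E;w,G)/n\big),$$

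*where $\psi(x)=h(\min\{\sqrt x,1/2\})$ is concave and tends to zero with $x$.*

*Proof.* By Marton's inequality [16], any law $Q$ and any product law $P$ on at most $n$ bits have a coupling with expected Hamming distance at most $\sqrt{nD(Q\|P)}$. Apply this given $(w,G)$. By Jensen's inequality, we may then assume that $E+E'$ has expected weight at most $\sqrt{nI(E;w,G)}$. The laws of $(w,G,E)$ and $(w,G,E')$ are unchanged.

List the rows of $E+E'$ in the lexicographic order of the corresponding reads in $Y$. This array and $Y$ determine $Y'$, and the array has entropy at most $n\psi(I(E;w,G)/n)$. This bounds $H(Y'\mid Y)$ and, in the same way, $H(Y\mid Y')$. So replacing $Y$ by $Y'$ changes each of $H(Y\mid G)$ and $H(Y\mid w,G)$ by at most this amount. ∎

The following lemma is the core of the converse. Up to normalization, $F_t(\mathbf d)$ is the information left in the reads of a block once $t$ levels are known, and $\delta_t(\mathbf d)$ is the information wasted in pass $t$. Part (c) says that, up to this waste, a further read is worth no more before the pass than the last received read is worth after it.

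**Lemma 6.** *If a $(K,T)$-scheme has rate $R$, then there are functions $F_0,\dots,F_T:\mathbb N_0^K\to[0,K]$ and $\delta_1,\dots,\delta_T:\mathbb N_0^K\to[0,\infty)$ with the following properties.*

*(a) $F_T=0$ and $F_t(\mathbf 0)=0$. Each $\nabla_iF_t$ takes values in $[0,1]$ and is nonincreasing in every coordinate.*

*(b) $F_0(k\mathbf 1_i)\le f(k)$ for all $i$ and $k$.*

*(c) For all $t\in[T]$, all $\mathbf d$ and all $A\subseteq\{i:d_i\ge1\}$,*

$$\sum_{i\in A}\nabla_iF_{t-1}(\mathbf d)\le\delta_t(\mathbf d)+F_t(\mathbf d)-F_t(\mathbf d-\mathbf 1_A).$$

*(d) $KR\le\mathbb E\big[F_0(\mathbf d)-\sum_t\delta_t(\mathbf d)\big]$.*

*Proof.* Because of the scrambler, all $W_{b,t}$ are independent and uniform. We will need the limits of countably many bounded sequences, and we pass to a subsequence along which they all exist.

*Step 1: the functions $F_t$.* Give every strand an infinite sequence of independent reads, of which the channel delivers as many as the strand has draws. For $\mathcal B\subseteq[B]$, let $Y^{\mathcal B}_{i,k}$ be the multiset of the $k$-th reads of the $i$-th strands of the blocks in $\mathcal B$. Put $Y_{\mathbf d}^{\mathcal B}=(Y^{\mathcal B}_{i,k})_{i\in[K],\,k\le d_i}$ and

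$$I_t(\mathcal B,\mathbf d)=I\big(W_{\mathcal B};Y_{\mathbf d}^{\mathcal B}\mid W_{\mathcal B}^{\le t}\big)\le KL|\mathcal B|,\qquad F_t(\mathbf d)=\lim I_t([B],\mathbf d)/n .$$

The increment of $I_t$ in coordinate $i$ is $H(Y'\mid Y_{\mathbf d},W^{\le t})-H(Y'\mid W)$, where $Y'$ is a fresh multiset of reads of the $i$-th strands. It lies between zero and the entropy of these strands, and it cannot grow with $\mathbf d$. This proves (a). Lemma 4 gives (b).

*Step 2: random sets of blocks.* Fix $t$ and $\mathbf d'$, and let $J(m)$ be the average of $I_t(\mathcal B,\mathbf d')$ over all sets of size $m$. Split $\mathcal B$ at random into parts of size $s=\lceil B/L\rceil$ and one smaller remainder. Revealing the part to which each read belongs takes $O(B\log L)$ bits. The parts are independent, and each contributes at most $KLs=O(B)$. Hence $J(m)=(m/s)J(s)+o(n)$ uniformly in $m\le B$, and so $J(m)=(m/B)J(B)+o(n)$. The set $\mathcal B_{\mathbf d}$ is uniform given its size, so (2) yields

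$$\mathbb E\,I_t(\mathcal B_{\mathbf d},\mathbf d')/n\to p_c(\mathbf d)F_t(\mathbf d')\tag{6}$$

for all fixed $\mathbf d$ and $\mathbf d'$, where the expectation is over $\mathcal B_{\mathbf d}$.

*Step 3: the rate.* Fano's inequality gives $KRn\le H(Z\mid S)+o(n)$. It also gives $H(W^{<t}\mid Z_{<t},S)=o(n)$, since $W$ takes only $2^{O(n)}$ values given $S$. Therefore

$$KRn\le\sum_tH(Z_t\mid Z_{<t},W^{<t})+o(n)=\sum_tI(W^t;Z_{\le t}\mid W^{<t})+o(n).\tag{7}$$

For the equality, expand $H(Z,W)$ in the order $Z_1,W^1,Z_2,W^2,\dots$, compare with $H(W)+H(Z\mid W)$, and use (3). The draw counts are independent of $W$, so conditioning on them can only increase the last sum. From now on, every information quantity is conditioned on all draw counts.

*Step 4: one draw vector at a time.* Enumerate $\mathbb N_0^K$, and fix $t$ and $\mathbf d$. Write $w$ for the symbols of the blocks in $\mathcal B_{\mathbf d}$ and $E$ for the noise of their delivered reads, and drop the superscript $\mathcal B_{\mathbf d}$ from $Y$. Let $U$ consist of

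- the decisions $Z_{\le t}$,
- the levels $W^{<t}$ outside $\mathcal B_{\mathbf d}$, and
- the level $W^t$ on the blocks whose draw vector precedes $\mathbf d$.

The symbols and noise outside $\mathcal B_{\mathbf d}$ are independent of $(w,E)$. Adjoining all of them to $U$ and using (4) and (3), we obtain

$$I(U;w\mid Y_{\mathbf d},w^{<t})\le H(Z_{\le t}\mid\mathcal Y,W^{<t})=o(n),\tag{8}$$

$$I(U;E\mid w)\le H(Z\mid W)=o(n).\tag{9}$$

Define $\delta_t(\mathbf d)$ by $I(w^t;Y_{\mathbf d}\mid w^{<t},U)/n\to p_c(\mathbf d)\delta_t(\mathbf d)$. Expand $I(w^t;U,Y_{\mathbf d}\mid w^{<t})$ in both orders. By (6) and (8),

$$I(w^t;U\mid w^{<t})/n\to p_c(\mathbf d)\big(F_{t-1}(\mathbf d)-F_t(\mathbf d)-\delta_t(\mathbf d)\big).$$

By the chain rule, the terms $I(w^t;U\mid w^{<t})$ sum over $\mathbf d$ to the $t$-th term on the right of (7). By (4), the terms beyond a finite initial segment of the enumeration contribute at most the entropy of the strands in those blocks, plus $o(n)$. By (2), this is an arbitrarily small multiple of $n$ when the segment is long. Summing over $t$ proves (d).

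*Step 5: exchanging reads.* Write $A=\{i_1,\dots,i_a\}$, $\mathbf d_0=\mathbf d-\mathbf 1_A$ and $\mathbf d_r=\mathbf d_{r-1}+\mathbf 1_{i_r}$. For $i=i_r$ and $G=(Y_{\mathbf d_{r-1}},w^{<t},U)$, we have

$$\begin{aligned}
I(w;Y_{i,d_i+1}\mid Y_{\mathbf d},w^{<t})&\le I(w;Y_{i,d_i+1}\mid Y_{\mathbf d},w^{<t},U)+o(n)\\
&\le I(w;Y_{i,d_i+1}\mid G)+o(n)\\
&\le I(w;Y_{i,d_i}\mid G)+o(n).
\end{aligned}$$

The first line follows from (8). The second holds because $Y_{i,d_i+1}$ is never delivered, so it is independent of $(Y_{\mathbf d},U)$ given $w$. The third is Lemma 5, averaged over the draw counts. The lemma applies because, by (9), the noise of $Y_{i,d_i}$ has mutual information $o(n)$ with $(w,G)$.

Summed over $r$, the last mutual informations give

$$I(w;Y_{\mathbf d}\mid Y_{\mathbf d_0},w^{<t},U)\le I(w^t;Y_{\mathbf d}\mid w^{<t},U)+I(w,U;Y_{\mathbf d}\mid Y_{\mathbf d_0},w^{\le t}).$$

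By (9), the final term is $I(w;Y_{\mathbf d}\mid Y_{\mathbf d_0},w^{\le t})+o(n)$. Dividing by $np_c(\mathbf d)$ and applying (6) proves (c). ∎

We turn to the construction. Fix $\xi>0$ and put $q=2^{\lfloor\xi L\rfloor}$. Let $g(0)=0$, and for $k\ge1$ let $g(k)$ be the largest integer with $\xi g(k)<f(k)$. Then $g$ is nondecreasing and is constant from some $k_0\ge T$ on. We first replace the unordered reads by lists of possible strands.

**Lemma 7.** *Let the strands be independent and uniform. From $\mathcal Y$ one can compute lists $\mathcal L_1,\dots,\mathcal L_{k_0}\subseteq\mathbb Z_2^L$ such that always $2^{-L}|\mathcal L_k|=o(q^{-g(k)})$. The probability that a given strand has at least $k$ draws but is not in $\mathcal L_k$ tends to zero.*

*Proof.* Choose $\tau>0$ smaller than every $f(k)-\xi g(k)$, $k\in[k_0]$, and so small that $\rho=2p(1-p)+\tau$ satisfies $\rho<1/2$ and $\beta<1-h(\rho)$. Call a tuple of reads from $k$ different draws *close* if all are within distance $\rho L$ of the first. On average, $O(M^r)$ tuples come from exactly $r$ strands. Each of them is close with probability at most $2^{-(r-1)L(1-h(\rho))}\le M^{1-r}$. Hence, with probability $1-o(1)$, there are at most $ML$ close tuples.

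If there are more, put $\mathcal L_k=\emptyset$. Otherwise, treat each close tuple as $k$ reads of one uniform strand, and list all strands of posterior probability at least $2^{-L(1-C_k+\tau)}$. Then $2^{-L}|\mathcal L_k|\le2^{-L(f(k)-\tau-o(1))}$. The last claim follows from the law of large numbers, applied to the first $k$ reads of the strand. ∎

Put $\mathcal L_0=\mathbb Z_2^L$ and $r_j=g(j)-g(j-1)$. Choose integers $\lambda_1,\dots,\lambda_T\ge0$, set $\lambda_0=\lambda_\infty=0$, and assume that $\sigma_j=Kr_j+\lambda_j-\lambda_{j-1}\ge0$ for $j\in[T]$.

The *word* of a block consists of a common part $u\in\mathbb F_q^{\lambda_T}$ and private parts $v_{i,j}\in\mathbb F_q^{r_j}$ for $i\in[K]$ and $j\in[T]$. We call $v_j=(v_{i,j})_i$ the *$j$-th layer*. Strand $i$ of block $b$ is

$$\mathbf x_{b,i}(u,v_{i,1},\dots,v_{i,T}),$$

where the $\mathbf x_{b,i}$ are independent uniformly random maps into $\mathbb Z_2^L$. With independent uniform matrices $H_j$, we define the syndromes

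$$s_j=H_j\cdot(u,v_j,\dots,v_T)\in\mathbb F_q^{\sigma_j},\qquad W_{b,T+1-j}=s_j .$$

The total length of $s_j,\dots,s_T$ is the length of $(u,v_j,\dots,v_T)$ minus $\lambda_{j-1}$. So for some choice of the $H_j$, the map from words to syndromes is a permutation of coordinates. Its determinant is therefore a nonzero polynomial of bounded degree in the matrix entries, and the map is invertible with probability $1-O(1/q)$. We condition on this event, which changes probabilities by $o(1)$. The inner encoder applies the inverse map and then the maps $\mathbf x_{b,i}$.

Let $\mathcal D_j$ be the set of draw vectors with

$$\sum_{i=1}^K\big(g(\min\{d_i,m\})-g(j)\big)^+>\lambda_j-\lambda_m\qquad\text{for all }m\in\{j+1,\dots,T,\infty\},\tag{10}$$

and put $y_j(\mathbf d)=\lambda_j-\lambda_{j-1}+r_j|\{i:d_i\ge j\}|$.

**Lemma 8.** *From $\mathcal Y$ and $s_{j+1},\dots,s_T$, the inner decoder can compute a coset of one of at most $2^K+1$ fixed subspaces of $\mathbb F_q^{\sigma_j}$. With probability $1-o(1)$, the coset contains $s_j$ and, if the draw vector $\mathbf d$ of the block is in $\mathcal D_j$, it has codimension at least $y_j(\mathbf d)$.*

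*Proof.* A *candidate* is a vector $\mathbf d'\in\mathcal D_j\cap\{0,\dots,k_0\}^K$ together with a word $(u',v')$ that has the known syndromes and whose $i$-th strand lies in $\mathcal L_{d_i'}$ for every $i$. The decoder picks a candidate for which $A=\{i:d_i'<j\}$ is smallest. It outputs the set of values of $s_j$ obtained from $(u',v')$ by varying $v'_{i,j}$ for $i\in A$. This coset has codimension at least $\sigma_j-r_j|A|=y_j(\mathbf d')$. If there is no candidate, the decoder outputs the whole space.

Suppose $\mathbf d\in\mathcal D_j$. Except with probability $o(1)$, the true word with $\mathbf d$ truncated at $k_0$ is a candidate, by Lemma 7. This gives the codimension. It remains to show that, with probability $1-o(1)$, all candidates have the correct $u$, the correct layers $v_{>j}$, and the correct $v_{i,j}$ whenever $d'_i\ge j$.

There are boundedly many $\mathbf d'$, so we fix one. Sample the true words first, and condition on them, their strands and $\mathcal Y$. The matrices and all unused values of the random maps are still independent and uniform. A value $(u',v'_{>j})$ is *plausible* if it extends to a word whose strands lie in the prescribed lists. A wrong value has *type* $\infty$ if $u'\ne u$. Otherwise its type is the largest $m$ with $v'_m\ne v_m$. Let $\Sigma_m$ be the left side of (10) at $\mathbf d'$.

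Consider type $m\le T$. For strand $i$, the expected number of plausible values of $(v'_{i,j+1},\dots,v'_{i,m})$ is at most

$$\min\big\{q^{g(m)-g(j)},\,1+q^{g(m)-g(d_i')}\big\}.$$

The maps of different strands are independent, so the expected number of plausible values of type $m$ is at most $2^Kq^{K(g(m)-g(j))-\Sigma_m}$. Each has the correct syndromes $s_{j+1},\dots,s_m$ with probability

$$q^{-(\sigma_{j+1}+\dots+\sigma_m)}=q^{-K(g(m)-g(j))+\lambda_j-\lambda_m}.$$

By (10), the expected number of survivors is at most $2^K/q$.

For type $\infty$, all strands are unused values of the maps. The expected number of plausible values is therefore at most $q^{\lambda_T+K(g(T)-g(j))-\Sigma_\infty}$. The known syndromes reduce this to $q^{\lambda_j-\Sigma_\infty}\le1/q$.

Finally, let $u'$ and $v'_{>j}$ be correct and let $d'_i\ge j$. There are fewer than $q^{g(j)}$ wrong values of $(v'_{i,1},\dots,v'_{i,j})$. Each gives a strand in $\mathcal L_{d_i'}$ with probability $o(q^{-g(j)})$. ∎

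**Lemma 9.** *Let each $W_{b,t}$ be a vector of fixed dimension over $\mathbb F_q$. Suppose that in pass $t$ the inner decoder outputs, for each block, a coset of one of boundedly many fixed subspaces. Suppose also that, with probability $1-o(1)$, this coset contains $W_{b,t}$ and has codimension at least $\omega_t(\mathbf d)$, where $\mathbf d$ is the draw vector and $\omega_t\ge0$ is bounded. Then $R(K,T)\ge\frac\xi K\sum_t\mathbb E\,\omega_t(\mathbf d)$.*

*Proof.* We encode the levels separately, and a level with $\mathbb E\omega_t=0$ carries no data. Fix a small $\tau>0$. Form groups of $B_0$ blocks for a large constant $B_0$, ignoring leftover blocks. Each group carries $k=\lfloor(1-\tau)B_0\,\mathbb E\omega_t\rfloor$ field elements through a uniformly random linear map. Across the groups we use a Reed–Solomon code of rate $1-5\tau$ over $\mathbb F_{q^k}$. For large $B_0$, this field has more than $M$ elements.

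By the law of large numbers and (2), with $KB_0$ in place of $K$, the values $\omega_t$ sum to at least $k$ in all but a fraction $\tau$ of the groups, with probability $1-o(1)$. Because of the scrambler, the random linear maps are independent of the inner decisions. In such a group, the cosets therefore give a linear system with a unique and correct solution, except with probability $o(1)$. By Markov's inequality, at most a fraction $2\tau$ of the groups fail, with probability $1-o(1)$. The Reed–Solomon code corrects them.

Fix all random maps so that both the error probability and the expected fraction of wrong cosets vanish. Given $W$, a correct coset is described by $O(1)$ bits and a wrong one by $O(L)$ bits, so (3) holds. Now let $\tau\to0$. ∎

All tables and searches in Lemmas 7–9 have size $2^{O(L)}$, which is polynomial in $M$. This proves the complexity claim of Section III-A.

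### C. Proof of Main Statement

For both converses, take a $(K,T)$-scheme of rate $R$ and the functions of Lemma 6. Put $\epsilon=C-R$ and $\Gamma(\mathbf d)=\sum_if(d_i)-F_0(\mathbf d)$. By (a), $F_0(\mathbf d)\le\sum_iF_0(d_i\mathbf 1_i)$. Together with (b) and (d), this gives

$$\Gamma(\mathbf d)\ge\sum_i\big(f(d_i)-F_0(d_i\mathbf 1_i)\big)\ge0,\qquad \mathbb E\Big[\Gamma+\sum_t\delta_t\Big]\le K\epsilon.\tag{11}$$

**Proof of Theorem 1, converse.** We may assume $\epsilon\le\sqrt{V_T\ell_T/K}$. Define the average slopes

$$a_{t,k}(\mathbf d)=\frac1K\sum_i\nabla_iF_t(\mathbf d^{i\to k})\in[0,1],\qquad \alpha_k=\mathbb E\,a_{T-k,k}(\mathbf d),$$

so that $\alpha_0=0$. We first show that $\alpha_T$ is small, which means that reads beyond the $T$-th add almost no information. We then show that this persists under a slightly worse law of the draws.

*Step 1: from the last pass to the first.* Let $0\le k<T$, $t=T-k$ and $0<\eta\le1$. Put each $i$ with $d_i=k+1$ into $A$ independently with probability $\eta$, and let $\mathbf d'=\mathbf d-\mathbf 1_A$. By (a),

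$$F_t(\mathbf d)-F_t(\mathbf d')\le\sum_{i\in A}\nabla_iF_t(\mathbf d').$$

The event $i\in A$ has probability $\eta p_c(k+1)$ and is independent of the other coordinates of $\mathbf d$ and $\mathbf d'$. Taking expectations in (c) and using (11), we get

$$\alpha_{k+1}\le\frac{\epsilon}{\eta p_c(k+1)}+\mathbb E\,a_{t,k}(\mathbf d').$$

The entries of $\mathbf d'$ are i.i.d. Their law has $\chi^2$-divergence at most $c_0\eta^2$ from $p_c$, where $c_0$ depends only on $c$ and $T$. The Cauchy–Schwarz inequality now gives

$$\alpha_{k+1}\le\frac{\epsilon}{\eta p_c(k+1)}+\sqrt{\alpha_k}\;e^{c_0K\eta^2/2}.\tag{12}$$

We claim that $\alpha_k=O(\sqrt{\ell_T/\ell_{k-1}})$ for $k\in[T]$. For $\alpha_1$, take $\eta=1$ in (12). If the claim holds for some $k<T$, then $\alpha_k\le e^{-\ell_k/3}$ for large $K$. With $\eta^2=\ell_k/(6c_0K)$, we obtain

$$\alpha_{k+1}\le O\big(\sqrt{\ell_T/\ell_k}\big)+e^{-\ell_k/12}=O\big(\sqrt{\ell_T/\ell_k}\big).$$

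This proves the claim. In particular, $\alpha_T\le e^{-(1/2-o(1))\ell_T}$.

*Step 2: tilting the draws.* Fix $0<\gamma<1$ and put $\theta^*=\gamma\sqrt{\ell_T/(KV_T)}$. For $0\le\theta\le\theta^*$, let $\mathbb E_\theta$ refer to i.i.d. entries with law $p_c(k)e^{-\theta\varphi(k)-\Lambda(\theta)}$, where

$$\Lambda(\theta)=\ln\mathbb Ee^{-\theta\varphi(D)}=-\theta\,\mathbb E\varphi(D)+\theta^2V_T/2+O(\theta^3).$$

For $k\ge T$ we have $a_{0,k}\le a_{0,T}$. Hölder's inequality therefore gives

$$\mathbb E_\theta a_{0,k}\le\alpha_T^{1-\gamma}e^{K(\gamma\Lambda(\theta/\gamma)-\Lambda(\theta))}\le e^{-((1-\gamma)^2/2-o(1))\ell_T}=o(1).$$

For $k<T$, parts (a) and (b) and (11) give

$$a_{0,k}\le\frac1K\sum_i\big(f(k+1)-F_0(k\mathbf 1_i)\big)\le f(k+1)-f(k)+\frac{\epsilon}{p_c(k)}.$$

The increments of $\varphi$ vanish for $k<T$ and equal those of $f$ for $k\ge T$. Hence, uniformly in $k\ge0$ and $\theta\le\theta^*$,

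$$f(k+1)-f(k)-\mathbb E_\theta a_{0,k}\ge\varphi(k+1)-\varphi(k)-o(1).\tag{13}$$

*Step 3: integration.* Let $\kappa_k=\operatorname{Cov}_\theta(\mathbb 1\{D>k\},\varphi(D))$. These numbers are nonnegative because $\varphi$ is nondecreasing, and their sum is $\operatorname{Cov}_\theta(D,\varphi(D))=O(1)$. Writing $\Gamma$ as the sum of its increments in coordinate $i$ and using (13), we find

$$\begin{aligned}
-\frac{d}{d\theta}\mathbb E_\theta\Gamma&=\sum_i\operatorname{Cov}_\theta\big(\Gamma,\varphi(d_i)\big)=K\sum_{k\ge0}\kappa_k\big(f(k+1)-f(k)-\mathbb E_\theta a_{0,k}\big)\\
&\ge K\big(\operatorname{Var}_\theta\varphi(D)-o(1)\big)=K\big(V_T-o(1)\big).
\end{aligned}$$

We integrate over $[0,\theta^*]$. Since $\Gamma\ge0$,

$$\epsilon\ge\mathbb E\Gamma/K\ge\theta^*(V_T-o(1))=(\gamma-o(1))\sqrt{V_T\ell_T/K}.$$

Letting $\gamma\to1$ completes the converse. ∎

**Proof of Theorem 1, achievability.** Take $\xi=1/K$, so that $\tilde f=\xi g$ is within $1/K$ of $f$. Fix $\tau>0$. Put $z_j=\sqrt{\ell_j}$ for $0\le j<T$, $z_T=\sqrt{(1+\tau)V_T\ell_T}$ and $z_\infty=0$, and choose

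$$\lambda_j=\Big\lfloor\xi^{-1}\Big(K\,\mathbb E\big(\tilde f(D)-\tilde f(j)\big)^+-z_j\sqrt K\Big)\Big\rfloor,\qquad j\in[T].$$

For $j\ge2$, this gives $\xi\,\mathbb Ey_j=(z_{j-1}-z_j)\sqrt K+O(1)$. For large $K$, we also have $0\le\xi\,\mathbb Ey_1\le2K=2z_0\sqrt K$. In particular, $\lambda_j\ge0$ and $\sigma_j\ge\mathbb Ey_j\ge0$ for large $K$, as required. Moreover, $\operatorname{Var}(\xi y_j)\le K$.

After multiplication by $\xi$, the left side of (10) is a sum of $K$ i.i.d. variables in $[0,1]$, namely $(\tilde f(d_i)-\tilde f(j))^+-(\tilde f(d_i)-\tilde f(m))^+$. The second term is absent for $m=\infty$. The inequality fails only if this sum is at least $(z_j-z_m)\sqrt K-1$ below its mean, and $z_m=o(z_j)$.

Let $P_j=\Pr(\mathbf d\notin\mathcal D_j)$. For $j<T$, Hoeffding's inequality gives $P_j\le e^{-(2-o(1))\ell_j}$. For $j=T$, the summands have variance $V_T+o(1)$, and Bernstein's inequality gives $P_T\le e^{-(1+\tau-o(1))\ell_T/2}$. In all cases $P_j=o(1/z_{j-1})$. Therefore

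$$\xi\,\mathbb E\big[y_j^+\mathbb 1\{\mathbf d\notin\mathcal D_j\}\big]\le P_j\,\xi\,\mathbb Ey_j+\sqrt{KP_j}=o(\sqrt K).$$

The means telescope:

$$\xi\sum_j\mathbb Ey_j=\xi\lambda_T+K\,\mathbb E\tilde f(\min\{D,T\})=KC-z_T\sqrt K+O(1).$$

Lemmas 8 and 9 with $\omega_{T+1-j}=y_j^+\mathbb 1\{\mathbf d\in\mathcal D_j\}$ now give $R(K,T)\ge C-(z_T+o(1))/\sqrt K$. Letting $\tau\to0$ completes the proof. ∎

**Proof of Theorem 2.** With $A=\{i\}$, part (c) reads $\nabla_iF_{t-1}(\mathbf d)\le\delta_t(\mathbf d)+\nabla_iF_t(\mathbf d-\mathbf 1_i)$. Applying this for $t=1,\dots,T$ gives

$$\nabla_iF_0(\mathbf d^{i\to T})\le\sum_t\delta_t(\mathbf d^{i\to T+1-t}).$$

Since $\Gamma(\mathbf d^{i\to T})\ge0$, it follows that

$$C_{T+1}-C_T\le\Gamma(\mathbf d^{i\to T+1})+\sum_t\delta_t(\mathbf d^{i\to T+1-t}).$$

Multiply by the indicator that no entry other than the $i$-th equals $T+1$, take expectations, and sum over $i$. The events that $d_i$ is the only entry equal to $T+1$ are disjoint. By (11),

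$$K(C_{T+1}-C_T)\big(1-p_c(T+1)\big)^{K-1}\le\frac{\mathbb E\Gamma}{p_c(T+1)}+\sum_t\frac{K\,\mathbb E\delta_t}{p_c(T+1-t)}\le\frac{K\epsilon}{\mu}.$$

This is the lower bound on the gap.

For the upper bound it suffices to take $K=1$, since blocks can be grouped. We use the construction above with no common part and with $s_j=v_j$. Given $v_{>j}$, the decoder searches for $v'_{\le j}$ such that the resulting strand lies in $\mathcal L_j$. It outputs $v_j'$ if it finds one, and an erasure otherwise. By Lemma 7, a wrong value is found with probability $o(1)$. Except with probability $o(1)$, the true value is found whenever the strand has at least $j$ draws. Lemma 9 gives the rate

$$\xi\sum_jr_j\Pr(D\ge j)=\xi\,\mathbb Eg(\min\{D,T\}),$$

which tends to $C-\mathbb E(C_D-C_T)^+$ as $\xi\to0$.

Finally, the increments of $C_k$ are nonincreasing, so

$$\mathbb E(C_D-C_T)^+\le(C_{T+1}-C_T)\,\mathbb E(D-T)^+=\big(1+O(1/T)\big)(C_{T+1}-C_T)\,p_c(T+1).$$

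For fixed $K$ and large $T$ we have $\mu=p_c(T+1)$, so the two bounds agree up to a factor $1+O(1/T)$. ∎

## IV. Numerical Results

We evaluate the formulas for $c=2$, $p=0.1$ and $\beta=1/20$, one of the settings of [1]. The capacity is $C\approx0.591$. The scheme of [1] reaches about $0.510$ for $K=100$ and $0.566$ for $K=10^4$, and its limit for $K\to\infty$ is about $0.574$.

**Table I.** Rounded values of the bounds of Theorem 2 for $K=1$ and of the variances of Theorem 1.

| Passes $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound on $R(1,T)$ | 0.416 | 0.541 | 0.580 | 0.589 |
| Upper bound on $R(1,T)$ | 0.534 | 0.569 | 0.586 | 0.590 |
| $V_T$ | 0.025 | 0.0057 | 0.00075 | 0.00009 |

With single-strand inner codes, three passes already exceed the limit of [1] for arbitrarily large blocks. The information $f(D)$ delivered by a whole strand has variance about $0.075$, so the private parts alone reduce the relevant variance by a factor of three in one pass. A second pass reduces it by a further factor of more than four and replaces $\ln K$ by $\ln\ln K$. By Theorem 1, no choice of inner and outer codes improves these leading terms.
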